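\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\de}{\,\mathrm d}
\newcommand{\Orn}{\mathsf{Orn}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sV}{\widehat V}
\newcommand{\dV}{\widetilde V}
\newcommand{\bk}{\mathbf k}
\newcommand{\av}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Dimension-Free Convergence of Probability Flow ODE]
{Dimension-Free Convergence of Probability Flow ODE under Per-Pixel Score Error}
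\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Total variation guarantees for score-based generative models need the score error to be small after summation over all $d$ coordinates. We analyze deterministic samplers when only the error per pixel is small and the step size does not shrink with $d$. The data is any bounded random field on a subset of $\Z^m$. The estimated score is smooth and has an effective receptive field, which may cover the whole image at high noise. We prove that the output of a $p$-th order Runge--Kutta sampler can be coupled with an exact sample so that the two agree \emph{exactly} on all but a fraction $\cO(\delta^{1/2}+h^p)$ of the pixels. Here $\delta$ is the $L^2$ score error on one receptive field and $h$ is the step size. The constant is polynomial in the smoothness bound $L$ and has no explicit dependence on $d$. If the Jacobian error is also controlled, the score error enters linearly, with a factor $L^{m/2}$ whose exponent is optimal. For the Ising model at every non-critical temperature, including phase coexistence, polylogarithmically many steps and an inverse polylogarithmic denoising error per pixel suffice.
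\end{abstract}

\maketitle

\section{Introduction}

Score-based generative models \cite{HJA,Song} produce a sample by following a learned vector field from Gaussian noise to data. When this field is that of the probability flow ODE, a few dozen steps of DDIM or of a higher-order integrator are enough in practice \cite{DDIM,DPM}, even for large images. The network is trained until its loss per pixel is small.

Convergence theory describes a different regime. Huang, Huang and Lin \cite{HHL} proved that a $p$-th order Runge--Kutta sampler with a smooth estimated score has total variation error $\cO(d^{3/4}\delta_{\rm tot}^{1/2}+d(dh)^p)$, where $\delta_{\rm tot}$ is the $L^2$ error of the whole $d$-dimensional score. Their constants are polynomial in the smoothness bound, because an $L^1$ estimate for the continuity equation takes the place of Gr\"onwall's inequality. Other analyses of deterministic samplers include \cite{HHL2,LWCC}. The optimal number of queries to a sufficiently accurate score is now known to be $\widetilde\Theta(\sqrt d)$ \cite{XP,QC1,QC2}. One can also replace $d$ by an intrinsic dimension, a squared radius or an information content \cite{CCDR,GCS,AB}, but these quantities grow with $d$ for a field with positive entropy per pixel. All these guarantees need the total score error to be small. In total variation this is unavoidable: any fixed bias in each coordinate makes two Gaussians asymptotically singular as $d\to\infty$.

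The experiments in \cite{HHL} suggest a better behavior. They measure the total variation error of a one-coordinate marginal, and find it to be linear in the score error and of order $h^p$, with no visible dependence on $d$. This leads to the question studied here:
\emph{when does a small score error per pixel, with a step size independent of the dimension, make a deterministic sampler accurate?}

Some structure is needed, since in general $\widetilde\Omega(\sqrt d)$ queries are necessary even for a constant Wasserstein error per coordinate \cite{XP}. A natural structure is the spatial locality of the denoiser, which has been observed in trained networks, with a receptive field that shrinks as the noise decreases \cite{KG}. Gottwald et al.\ \cite{GLMRT}, building on \cite{CLT}, show that strongly log-concave Markov random fields have approximately local scores. They also treat mixtures, and give dimension-independent bounds for marginals, for the reverse SDE in continuous time. Xi \cite{Xi} bounds patch marginals of the reverse SDE in the bounded Lipschitz metric, assuming that the exact reverse process is quasi-local and measuring the score error along generated trajectories. Related bounds for temporal windows appear in \cite{Video}, and dimension-free bounds on the marginal bias of Langevin algorithms in \cite{CCNW}. Exact local denoisers are studied in total variation in \cite{HLZG}, and in relative entropy per coordinate in \cite{HKG}. Finally, Gr\"onwall's inequality bounds the Wasserstein error per coordinate \cite{AV}, with a constant exponential in the integrated Lipschitz constant. That constant is at least of order $\sqrt d$ as soon as the flow has to separate two modes at distance $\sqrt d$.

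\subsection{Our Contributions}
We measure the error in Ornstein's distance \cite{Ornstein}, that is, by the fraction of pixels on which two coupled samples differ. It controls marginals on arbitrary small sets of pixels in total variation, and also global features such as the weights of different phases.

\begin{itemize}
\item Theorems \ref{t:cont} and \ref{t:disc} bound this distance by $\cO(\delta^{1/2})$ in continuous time and by $\cO(\delta^{1/2}+h^p)$ for Runge--Kutta schemes in log signal-to-noise time, including DDIM. The data is only assumed to be bounded, and $\delta$ is measured under the true noised law, as in training. Locality and smoothness are required of the estimated score alone. The constants are polynomial in the smoothness bound and in the logarithm of the largest receptive field.
\item Proposition \ref{p:exist} shows that accurate local denoisers can always be made to satisfy our smoothness assumption. Proposition \ref{p:train} bounds the required number of training samples with no explicit dependence on $d$.
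\item Theorem \ref{t:ising} verifies the hypotheses for the Ising model in every dimension $m\ge2$ at every non-critical temperature. Thus the theory covers data with long-range order.
\item Theorem \ref{t:lower} shows that the amplification factor, the square root of the volume of a light cone, has the optimal exponent. It also shows that one global average in the network can make the amplification exponential.
\end{itemize}

To our knowledge, these are the first bounds with polynomial constants for a discretized diffusion sampler that stay informative when the total score error diverges, without a convexity or mixing assumption on the data.

The proof starts from two ideas of \cite{HHL}: the error solves a continuity equation with source $\sum_i\partial_i(\varrho_t\delta_t^i)$, and a Runge--Kutta scheme can be interpolated by a flow. In \cite{HHL} the $L^1$ norms of the $d$ source terms are added. We use instead that the $i$-th term moves mass only in the $i$-th coordinate, so that it should affect only the pixels in the light cone of $i$. The light cone estimate is of Lieb--Robinson type \cite{LR}. Light cones have been used to control a quantum version of Ornstein's distance under shallow circuits \cite{DMTL}. We also use the Gaussian divergence identity \cite{Nualart}, and the martingale property of the posterior mean, familiar from stochastic localization \cite{EM}.

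\subsection{Notations}
\begin{itemize}
\item Pixels: $\Lambda\subset\Z^m$ is finite, $d=|\Lambda|$, and $|i-j|$ is the sup-distance. Components of vector fields carry upper indices, and $\mathbf e_i$ is a coordinate vector.
\item Averages: for $a\in\R^\Lambda$, $\av{a}=\av{a_i}$ denotes either $(d^{-1}\sum_i a_i^2)^{1/2}$ or $\max_i|a_i|$. Unless stated otherwise, every result holds for both choices, used consistently.
\item Norms: $\|g\|_{H^1(\varrho)}^2=\E_\varrho[|g|^2+|\nabla g|^2]$, with Euclidean norms on vectors and tensors. We write $\osc_jf$ for the largest change of $f$ when only the $j$-th coordinate changes.
\item Local norms: for $r\ge1$, a vector $w$ and a scalar function $g$,
\[
|w|_{i,r}^2=\sum_j e^{-2|i-j|/r}w_j^2,\qquad
[\nabla^qg]_{i,r}^2=\sum_{j_1,\dots,j_q}e^{2(|i-j_1|+\dots+|i-j_q|)/r}|\partial_{j_1}\cdots\partial_{j_q}g|^2 .
\]
\item Constants: $C,c>0$ depend only on $m$ and on the Runge--Kutta scheme, and may change from line to line.
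\end{itemize}
The Cauchy--Schwarz inequality and $\sum_je^{-|i-j|/r}\le Cr^m$ give
\begin{gather}
|\nabla^qg[w_1,\dots,w_q]|\le[\nabla^qg]_{i,r}\,|w_1|_{i,r}\cdots|w_q|_{i,r},\label{e:contract}\\
|w|_{i,r}\le\min\{|w|,\,Cr^{m/2}\|w\|_\infty\},\qquad
\sum_i|w|_{i,r}^2\le Cr^m|w|^2,\qquad
\av{|w|_{i,r}}\le Cr^{m/2}\av w.\label{e:local}
\end{gather}

\section{Preliminaries}

\subsection{Score-based Generative Model}
Let $X\sim\mu_*$ take values in $\R^\Lambda$, and let $W$ be an independent standard Gaussian vector. At time $\tau$ the Ornstein--Uhlenbeck process started from $X$ has the law of $\lambda_\tau X+\sigma_\tau W$, where $\lambda_\tau=e^{-\tau}$ and $\sigma_\tau^2=1-e^{-2\tau}$. We divide by $\sigma_\tau$ and use $t=\log(\lambda_\tau/\sigma_\tau)$ as the reverse time. The density $\varrho_t$ of $Y_t=e^tX+W$ satisfies
\begin{equation}\label{e:continuity}
\partial_t\varrho_t=-\nabla\cdot(V_t\varrho_t),\qquad
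V_t(y)=y+\nabla\log\varrho_t(y)=e^t\,\E[X\mid Y_t=y].
\end{equation}
Given an estimated score $s_t$, put
\[
\sV_t(y)=y+s_t(y),\qquad \delta_t=\sV_t-V_t=s_t-\nabla\log\varrho_t .
\]
Thus $e^{-t}\sV_t$ is the learned denoiser. The sampler runs on an interval $[t_0,t_N]$ of integer length $T\ge1$, and $\varrho_{t_N}$ is the early-stopped target. We write $\widehat\varrho_t$ for the law of the solution of $\partial_t\widehat Y_t=\sV_t(\widehat Y_t)$ with $\widehat Y_{t_0}=W$.

\subsection{Time Integrator}
Let $h=T/N\le1$ and $t_k=t_0+kh$. An explicit $s$-stage Runge--Kutta step of length $v$ from $t_k$ is
\begin{equation}\label{e:RK}
F_{k,v}(y)=y+v\sum_{l=1}^sb_l(v)\bk_l,\qquad
\bk_l=\sV_{t_k+c_lv}\Bigl(y+v\sum_{l'<l}a_{ll'}(v)\bk_{l'}\Bigr),
\end{equation}
where $c_l\in[0,1]$. As in \cite{HHL2}, the coefficients may be smooth functions of $v\in[0,1]$. The scheme has order $p\ge1$ if its one-step error is $\cO(v^{p+1})$ for every smooth ODE. Constant coefficients give the classical schemes, such as Heun's method. DDIM is the case $s=p=1$, $c_1=0$, $b_1(v)=(e^v-1)/v$. The generated law $\widetilde\varrho_{t_N}$ is that of $F_{N-1,h}\circ\dots\circ F_{0,h}(W)$.

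\subsection{Ornstein's Distance}
For probability measures on $\R^\Lambda$, set
\[
\Orn(\nu,\nu')=\inf\bigl\{\av{\Prob(Z_i\ne Z_i')}:\ Z\sim\nu,\ Z'\sim\nu'\bigr\}.
\]
For either choice of $\av\cdot$, this bounds the usual Ornstein distance, which is the least expected fraction of unequal pixels. For the maximum, the marginals on any set $A$ are within $|A|\,\Orn(\nu,\nu')$ in total variation. The distance is unchanged by the rescaling by $\sigma_\tau$.

\section{Main Results}

\begin{assumption}\label{a:data}
The data distribution $\mu_*$ is supported in $[-D,D]^\Lambda$.
\end{assumption}

The next assumption says that the sensitivity of the network decays over a distance $r_t$. We call $n_t=r_t^m$ the size of the receptive field.

\begin{assumption}\label{a:net}
The radii $r_t\ge1$ are non-increasing on $[t_0,t_N+1]$, and $r_t\le10r_{t'}$ whenever $t\le t'\le t+1$. The field $\sV$ is smooth, and there is $L\ge1$ such that for all $t\in[t_0,t_N+1]$, $y\in\R^\Lambda$ and $i\in\Lambda$,
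\begin{equation}\label{e:net}
[\nabla^q\partial_t^a\sV_t^i(y)]_{i,r_t}\le L\,n_t^{-1/2},\qquad 0\le a+q\le p+1 .
\end{equation}
\end{assumption}

The score error is summed over one receptive field instead of the whole image.

\begin{assumption}\label{a:score}
The score matching error $\delta$ is at most $1$, where
\[
\delta^2=\int_{t_0}^{t_N+1}n_t\,\bigl\langle\|\delta^i_t\|_{L^2(\varrho_t)}\bigr\rangle^2\de t .
\]
\end{assumption}

\begin{remark}\label{r:scaling}
The bound \eqref{e:net} holds if $\sV^i_t$ depends only on pixels within distance $r_t$ of $i$, and its partial derivatives of spatial order $q$ are $\cO(n_t^{-(q+1)/2})$. The spatial partial derivatives of the true field are posterior cumulants, of size $\cO((De^t)^{q+1})$. So \eqref{e:net} is the natural normalization when, for some $\Gamma\ge1$,
\begin{equation}\label{e:snr}
n_tD^2e^{2t}\le\Gamma\qquad\text{for all }t\in[t_0,t_N+1].
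\end{equation}
This bounds the signal-to-noise ratio in one receptive field, and allows a global receptive field at high noise. Under \eqref{e:snr}, a denoiser with error at most $\eta D$ per pixel at each noise level has $\delta\le\sqrt{\Gamma(T+1)}\,\eta$.
\end{remark}

Let $\delta_1$ be defined like $\delta$, with $H^1(\varrho_t)$ in place of $L^2(\varrho_t)$. It need not be small. Put
\[
\cR=LT+\log r_{t_0},\qquad
\cE=\min\bigl\{LT^{3/4}\delta^{1/2},\ T^{1/2}\delta_1\bigr\}.
\]

\begin{theorem}\label{t:cont}
Under Assumptions \ref{a:data}, \ref{a:net} (with $p=1$) and \ref{a:score},
\[
\Orn(\varrho_{t_N},\widehat\varrho_{t_N})\le C\,\cR^{m/2}\bigl(De^{t_0}\sqrt{n_{t_0}}+\cE\bigr).
\]
\end{theorem}

\begin{theorem}\label{t:disc}
Under Assumptions \ref{a:data}, \ref{a:net} and \ref{a:score}, every scheme \eqref{e:RK} of order $p$ satisfies
\begin{equation}\label{e:main}
\Orn(\varrho_{t_N},\widetilde\varrho_{t_N})\le C\,\cR^{m/2}\Bigl(
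\underbrace{De^{t_0}\sqrt{n_{t_0}}}_{\text{initialization}}
+\underbrace{\cE}_{\text{score error}}
+\underbrace{LT\,(Lh)^p}_{\text{discretization}}\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
Suppose that $r_t\le\bar r$ and that we stop at Ornstein--Uhlenbeck time $\tau\le1$. The initialization error is below $\varepsilon$ for some $T=\cO(\log(2L\bar r(1+D)/(\varepsilon\tau)))$. If the score term is also below $\varepsilon$, accuracy $3\varepsilon$ takes
\[
N=\cO\bigl(\cR^{1+(1+m/2)/p}\,\varepsilon^{-1/p}\bigr)
\]
steps. For fixed $L$, this is independent of $d$ when $\bar r$ is. It is polylogarithmic in $d$ when $\Lambda$ is a cube and the receptive field covers it at high noise.
\end{remark}

\begin{remark}
When $\delta_1$ is comparable to $\delta$, Theorem \ref{t:disc} gives the marginal error $\cO(\delta+h^p)$ that was observed in \cite{HHL}. The Gaussian mixtures tested there have no lattice structure, so they are not literally covered.
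\end{remark}

The existence of an accurate local network is a property of the data. The smoothness in Assumption \ref{a:net} costs little more. Let $B_r(i)=\{j\in\Z^m:|i-j|\le r\}$, and let $\delta_{\rm loc}$ be the value of $\delta$ for the field
$e^t\E[X_i\mid (Y_t)_{B_{r_t}(i)\cap\Lambda}]$. This is the least error of any measurable estimate that uses only these windows.

\begin{proposition}\label{p:exist}
Suppose that Assumption \ref{a:data} and \eqref{e:snr} hold, with radii as in Assumption \ref{a:net}. For every $\eta\in(0,1)$ there is a smooth field $\sV$ satisfying \eqref{e:net} with
\[
L\le C\bigl(\Gamma+\log(T/\eta)\bigr)^{p+2},\qquad \delta\le\delta_{\rm loc}+\eta .
\]
\end{proposition}

The error $\delta$ can also be made small with far fewer than $d$ training samples.

\begin{proposition}\label{p:train}
Suppose that Assumption \ref{a:data} and \eqref{e:snr} hold, and let $\av\cdot$ be the root mean square. For each $i$, let $\mathcal F_i$ be a set of at most $e^P$ functions that satisfy \eqref{e:net} at $i$, where $P\ge1$. Choose $\sV^i\in\mathcal F_i$ to minimize the average, over $J$ independent samples $x\sim\mu_*$, of the denoising loss
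\[
\ell_g(x)=\int_{t_0}^{t_N+1}n_t\,\E_W|g_t(e^tx+W)-e^tx_i|^2\de t .
\]
Then $\E\,\delta^2\le3\delta_*^2+CT(L^2+\Gamma)P/J$, where $\delta_*$ is the least error in $\prod_i\mathcal F_i$.
\end{proposition}

\subsection{Proof Outline}
By duality, it is enough to bound the error in $\E f$ in terms of the oscillations $\osc_jf$. Interpolate the scheme by a flow with velocity $\dV_t$, and let $\Phi_t$ be its flow map from $t$ to $t_N$. Apart from initialization, the error in $\E f$ equals
\[
\int_{t_0}^{t_N}\E_{\varrho_t}\bigl[(\dV_t-V_t)\cdot\nabla(f\circ\Phi_t)\bigr]\de t .
\]
The expectation is under the true law, while the map belongs to the sampler. This is why we need no locality of the true dynamics.

The derivatives of $\Phi_t$ may be as large as $e^{CLT}$, but they are negligible beyond the distance $R=Cr_t\cR$. We cut $\dV_t-V_t$ into cubes of side $R$. For the output pixels near a cube, one integration by parts removes all derivatives of $\Phi_t$. For distant output pixels, the decay beats the factor $e^{CLT}$. The Gaussian divergence identity makes the errors within a cube add in squares, which gives the factor $R^{m/2}$. This is done in Appendix \ref{s:coupling}.

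The resulting bound involves $H^1$ norms. Appendix \ref{s:score} controls them by $\delta$ through a parabolic energy identity. It replaces the Gagliardo--Nirenberg step of \cite{HHL} and needs no quantitative bound on derivatives of the true score. Appendix \ref{s:disc} estimates the truncation error and the light cone, and proves the two theorems. The propositions are proved in Appendix \ref{s:approx}.

\section{Examples}

The results of this section are proved in Appendix \ref{s:examples}.

\subsection{The Ising Model}
Let $m\ge2$, and let $\mu^\pm$ be the plus and minus states of the nearest-neighbor ferromagnetic Ising model on $\Z^m$, at inverse temperature $\beta$ and zero field. Let $\Lambda$ be a cube, and let $\mu_*$ be the marginal on $\Lambda$ of $w\mu^++(1-w)\mu^-$, where $w\in[0,1]$. For $\beta>\beta_c$ and $0<w<1$, correlations do not decay.

\begin{theorem}\label{t:ising}
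Fix $\beta\ne\beta_c$ and a scheme of order $p$. There are constants $C_0,C_1,C_2$, depending also on $\beta$, with the following property. If $\varepsilon\in(0,1)$ and $K=\log(d/\varepsilon)\ge C_0$, then one can choose $t_0$, $t_N$ and radii $r_t$ satisfying \eqref{e:snr}, with $T,\Gamma\le K^{C_1}$, such that:
\begin{enumerate}
\item Some field $\sV$ satisfies Assumption \ref{a:net} with $L=K^{C_1}$ and has $\delta\le\varepsilon^2K^{-C_2}$.
\item For every field with these two properties and every $N\ge K^{C_2}\varepsilon^{-1/p}$, the law $\nu$ of the pixelwise sign of the output satisfies $\Orn(\mu_*,\nu)\le\varepsilon$.
\end{enumerate}
If $\beta<\beta_c$ or $w\in\{0,1\}$, the same holds with $K=\log(1/\varepsilon)$.
\end{theorem}

By Remark \ref{r:scaling}, a denoising error of $\varepsilon^2/\operatorname{polylog}(d/\varepsilon)$ per pixel is enough. The total squared error may thus be nearly linear in $d$.

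\subsection{Sharpness}
Take $X=0$ and $T=2$. Then $\varrho_t$ is the standard Gaussian, $V_t=0$, and there is no initialization error.

\begin{theorem}\label{t:lower}
The following hold for all sufficiently large $L$.
\begin{enumerate}
\item There are arbitrarily large cubes $\Lambda$, and fields satisfying Assumption \ref{a:net} with $r_t=1$ and constant $CL$, for which
\[
\delta_1\le L^{-m/2+o(1)}\qquad\text{and}\qquad\Orn(\varrho_{t_N},\widehat\varrho_{t_N})\ge1/2 .
\]
\item For all sufficiently large $d$, the field $\sV^i(y)=e^{-L/2}+L\tanh(d^{-1}\sum_jy_j)$ has $\|\delta^i_t\|_{H^1(\varrho_t)}\le2e^{-L/2}$ for all $i,t$, and yet $\Orn(\varrho_{t_N},\widehat\varrho_{t_N})\ge1/2$.
\end{enumerate}
\end{theorem}

Part (1) shows that the exponent $m/2$ in front of $\delta_1$ cannot be lowered. The field in part (2) is $L$-Lipschitz. It would satisfy \eqref{e:net} with $r_t=1$ and constant $CL$ if the spatial weights were removed. So dimension-free smoothness alone gives no polynomial bound.

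\section{Conclusion}
For local score networks, the accuracy of a deterministic sampler is governed by the error in one receptive field and by the volume of a light cone. The total dimension enters only through the logarithm of the largest receptive field and the corresponding time horizon. We do not claim that the powers of $L$ and $T$ in the terms with $\delta^{1/2}$ and $h^p$ are optimal. It remains open whether critical fields admit networks to which our bounds apply, and which forms of global attention avoid the instability in Theorem \ref{t:lower}(2).

\appendix

\section{Coupling Estimates along Probability Flow}\label{s:coupling}

A \emph{test function} is a bounded smooth function with bounded gradient. A \emph{test field} is a vector field whose components are test functions.

\begin{lemma}\label{l:dual}
Let $\nu,\nu'$ be probability densities on $\R^\Lambda$, and let $\eta\in[0,\infty)^\Lambda$. Suppose that
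\[
|\E_\nu f-\E_{\nu'}f|\le\sum_j\eta_j\osc_jf
\]
for all test functions $f$. Then some coupling satisfies $\Prob(Z_j\ne Z'_j)\le\eta_j$ for all $j$. In particular, $\Orn(\nu,\nu')\le\av\eta$.
\end{lemma}

\begin{proof}
Mollification does not increase oscillations and converges almost everywhere, so the hypothesis extends to bounded measurable $f$. For $\kappa\in(0,\infty)^\Lambda$, the cost $\sum_j\kappa_j\mathbf 1\{z_j\ne z_j'\}$ is a lower semicontinuous metric, whose $1$-Lipschitz functions satisfy $\osc_jf\le\kappa_j$. For such metrics, the optimal transport cost is the supremum of $\E_\nu f-\E_{\nu'}f$ over measurable $1$-Lipschitz functions \cite[Theorem 1.14]{Villani}. Hence it is at most $\kappa\cdot\eta$.

Let $\mathcal K$ be the set of vectors that dominate $(\Prob(Z_j\ne Z_j'))_j$ for some coupling. It is convex and upward closed. It is closed, because the couplings form a weakly compact set and $\{z_j\ne z_j'\}$ is open. If $\eta\notin\mathcal K$, separation gives $\kappa\ge0$ with $\kappa\cdot\eta<\inf_{a\in\mathcal K}\kappa\cdot a$. This persists when a small positive number is added to each $\kappa_j$, contradicting the first paragraph.
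\end{proof}

In the next two statements, $\varrho$ is the law of $U+W$, where $U$ is bounded and independent of $W$.

\begin{lemma}\label{l:gauss}
For a test function $\varphi$ and a test field $\xi$,
\[
|\E_\varrho[\xi\cdot\nabla\varphi]|\le\|\varphi\|_{L^2(\varrho)}\|\xi\|_{H^1(\varrho)} .
\]
\end{lemma}

\begin{proof}
Condition on $U$, and evaluate all functions at $U+W$. Gaussian integration by parts gives $\E[\xi\cdot\nabla\varphi]=\E[\varphi\,(W\cdot\xi-\nabla\cdot\xi)]$ and the standard identity \cite[Section 1.3]{Nualart}
\[
\E(W\cdot\xi-\nabla\cdot\xi)^2=\E|\xi|^2+\E\sum_{i,j}\partial_i\xi^j\,\partial_j\xi^i\le\E|\xi|^2+\E|\nabla\xi|^2 .
\]
Average over $U$ and apply the Cauchy--Schwarz inequality.
\end{proof}

For $M,\ell\ge1$, we call a smooth diffeomorphism $\Phi$ of $\R^\Lambda$ \emph{$(M,\ell)$-local} if, at every point and for all indices,
\[
|\partial_i\Phi^j|,\ |((\nabla\Phi)^{-1})_{ij}|\le Me^{-|i-j|/\ell},\qquad
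|\partial_i\partial_{i'}\Phi^j|\le Me^{-(|i-j|+|i'-j|)/\ell}.
\]
The following estimate is the core of the argument. The constant $M$ enters only through its logarithm.

\begin{theorem}\label{t:transport}
Let $\Phi$ be $(M,\ell)$-local, and let $R\ge20m\ell\log(2M\ell)$ be an integer. Let $\xi$ be a test field, and put $\epsilon_i=\|\xi^i\|_{H^1(\varrho)}$. Then every test function $f$ satisfies
\[
\bigl|\E_\varrho[\xi\cdot\nabla(f\circ\Phi)]\bigr|\le C\sum_j|\epsilon|_{j,R}\,\osc_jf .
\]
\end{theorem}

\begin{proof}
Partition $\Lambda$ by a grid of cubes of side $R$. For each cell $Q$, put $\xi_Q=\sum_{i\in Q}\xi^i\mathbf e_i$, and let $Q^*$ be the set of pixels within distance $R$ of $Q$. Let $f_Q(z)$ be the value of $f$ after the coordinates of $z$ in $Q^*$ are set to zero. Then
\begin{equation}\label{e:split}
\E_\varrho[\xi\cdot\nabla(f\circ\Phi)]
=\sum_Q\E_\varrho\bigl[\xi_Q\cdot\nabla((f-f_Q)\circ\Phi)\bigr]
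+\sum_Q\E_\varrho\bigl[\xi_Q\cdot\nabla(f_Q\circ\Phi)\bigr].
\end{equation}

\emph{Nearby pixels.} We have $|f-f_Q|\le\sum_{j\in Q^*}\osc_jf$. If $j\in Q^*$ and $i\in Q$, then $|i-j|\le2R$, so $\|\xi_Q\|_{H^1(\varrho)}\le e^2|\epsilon|_{j,R}$. Each $j$ lies in at most $3^m$ of the sets $Q^*$. By Lemma \ref{l:gauss}, the first sum in \eqref{e:split} obeys the claimed bound.

\emph{Distant pixels.} Put $w_j=(\nabla\Phi)^{-1}\mathbf e_j$, so that $(\partial_jg)\circ\Phi=w_j\cdot\nabla(g\circ\Phi)$ for every $g$. The function $f_{Q,j}=f_Q-f_Q|_{z_j=0}$ is bounded by $\osc_jf$, and $\partial_jf_{Q,j}=\partial_jf_Q$. Since $f_Q$ does not depend on the coordinates in $Q^*$,
\[
\xi_Q\cdot\nabla(f_Q\circ\Phi)
=\sum_{i\in Q}\sum_{j\notin Q^*}\bigl(\xi^i\,\partial_i\Phi^j\,w_j\bigr)\cdot\nabla(f_{Q,j}\circ\Phi).
\]
We have $\partial_{i'}w_j=-(\nabla\Phi)^{-1}(\partial_{i'}\nabla\Phi)w_j$. Summing the absolute values of all entries gives
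\[
|w_j|\le CM\ell^m,\qquad|\nabla w_j|\le CM^3\ell^{4m},\qquad
|\nabla\partial_i\Phi^j|\le CM\ell^me^{-|i-j|/\ell}.
\]
Therefore $\|\xi^i\partial_i\Phi^jw_j\|_{H^1(\varrho)}\le CM^4\ell^{4m}e^{-|i-j|/\ell}\epsilon_i$. By Lemma \ref{l:gauss}, the second sum in \eqref{e:split} is at most
\[
CM^4\ell^{4m}\sum_j\osc_jf\sum_{i:|i-j|>R}e^{-|i-j|/\ell}\epsilon_i
\]
in absolute value. As $R\ge2\ell$, the Cauchy--Schwarz inequality bounds the inner sum by
\[
|\epsilon|_{j,R}\Bigl(\sum_{i:|i-j|>R}e^{-|i-j|/\ell}\Bigr)^{1/2}\le C\ell^{m/2}e^{-R/(4\ell)}|\epsilon|_{j,R}.
\]
Since $e^{-R/(4\ell)}\le(2M\ell)^{-5m}$, the proof is complete.
\end{proof}

\section{Score Estimation Error}\label{s:score}

By Assumption \ref{a:data}, $V_t$ and its spatial derivatives are bounded, and $\partial_tV_t$ grows at most linearly, locally uniformly in $t$. We use this only to justify differentiation under the expectation and integration by parts. In this appendix, norms and expectations are with respect to $\varrho_t$.

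\begin{lemma}\label{l:energy}
For every pixel $i$,
\[
\|\delta_t^i\|_{H^1}^2=\frac12\frac{\mathrm d}{\mathrm dt}\|\delta_t^i\|_{L^2}^2
-\E\bigl[\delta_t^i\,(\partial_t\sV_t^i+V_t\cdot\nabla\sV_t^i-\sV_t^i)\bigr]
+\E\bigl[\nabla\delta_t^i\cdot\nabla\sV_t^i\bigr].
\]
\end{lemma}

\begin{proof}
For fixed $x$, the density of $e^tx+W$ solves the linear equation $\partial_tu=-\nabla\cdot(yu)-\Delta u$. Integrating against $\mu_*(\mathrm dx)$ and $x_i\,\mu_*(\mathrm dx)$ shows that $\varrho_t$ and $e^{-t}V^i_t\varrho_t$ solve it too. Taking their quotient gives
\[
\partial_tV_t^i+V_t\cdot\nabla V_t^i=V_t^i-\varrho_t^{-1}\nabla\cdot(\varrho_t\nabla V_t^i).
\]
Together with \eqref{e:continuity}, this yields
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|\delta_t^i\|_{L^2}^2
&=\E\bigl[\delta_t^i\,(\partial_t+V_t\cdot\nabla)(\sV_t^i-V_t^i)\bigr]\\
&=\E\bigl[\delta_t^i\,(\partial_t+V_t\cdot\nabla)\sV_t^i\bigr]-\E[\delta_t^iV_t^i]-\E[\nabla\delta_t^i\cdot\nabla V_t^i].
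\end{align*}
Substitute $V_t^i=\sV_t^i-\delta_t^i$ in the last two terms.
\end{proof}

For $\theta\in\{t_0,t_0+1,\dots,t_N-1\}$, define $\epsilon^\theta\in\R^\Lambda$ by
\[
\epsilon_i^\theta=\Bigl(\int_\theta^{\theta+1}\|\delta_t^i\|_{H^1}^2\de t\Bigr)^{1/2}.
\]

\begin{proposition}\label{p:score}
We have $\sum_\theta\sqrt{n_\theta}\,\av{\epsilon^\theta}\le C\cE$.
\end{proposition}

\begin{proof}
Fix $\theta$, and write $r=r_\theta$ and $n=n_\theta$. On $[\theta,\theta+2]$ we have $r/100\le r_t\le r$. So \eqref{e:net} holds there with $r$, $n$ and $CL$ in place of $r_t$, $n_t$ and $L$. The bound $CT^{1/2}\delta_1$ follows at once from the Cauchy--Schwarz inequality in $\theta$.

For the other bound, put $\alpha_i(t)=\|\delta_t^i\|_{L^2}$. By \eqref{e:contract} and \eqref{e:local},
\[
|V_t\cdot\nabla\sV_t^i|\le CLn^{-1/2}\bigl(|\sV_t|_{i,r}+|\delta_t|_{i,r}\bigr)
\le CLn^{-1/2}\bigl(L+|\delta_t|_{i,r}\bigr),
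\]
and the $L^2$ norm of $|\delta_t|_{i,r}$ is $|\alpha|_{i,r}$. Lemma \ref{l:gauss} with $\xi=\nabla\sV^i_t$ gives $|\E[\nabla\delta_t^i\cdot\nabla\sV_t^i]|\le CLn^{-1/2}\alpha_i$. Lemma \ref{l:energy} therefore implies
\[
\|\delta_t^i\|_{H^1}^2\le\frac12\frac{\mathrm d}{\mathrm dt}\alpha_i^2+CLn^{-1/2}\alpha_i\bigl(L+|\alpha|_{i,r}\bigr).
\]
Multiply by $\min\{1,\theta+2-t\}$ and integrate over $[\theta,\theta+2]$. The boundary term at $\theta$ is nonpositive, so
\[
(\epsilon_i^\theta)^2\le C\int_\theta^{\theta+2}\Bigl(\alpha_i^2+L^2n^{-1/2}\alpha_i+Ln^{-1/2}\alpha_i|\alpha|_{i,r}\Bigr)\de t .
\]
Take the mean or the maximum over $i$, and use $\av{|\alpha|_{i,r}}\le C\sqrt n\av\alpha$. This gives
\[
n_\theta\av{\epsilon^\theta}^2\le C\int_\theta^{\theta+2}\bigl(L\,n_t\av\alpha^2+L^2\sqrt{n_t}\av\alpha\bigr)\de t .
\]
The sum over $\theta$ is at most $C(L\delta^2+L^2T^{1/2}\delta)\le CL^2T^{1/2}\delta$. The Cauchy--Schwarz inequality in $\theta$ now gives the bound $CLT^{3/4}\delta^{1/2}$.
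\end{proof}

\section{Discretization Error}\label{s:disc}

We assume that $Lh\le c$ for a sufficiently small $c$. Otherwise \eqref{e:main} is trivial, since $\Orn\le1$.

\begin{proposition}\label{p:trunc}
For $v\in[0,h]$ the map $F_{k,v}$ is a diffeomorphism. For $t=t_k+v$, the field $\dV_t=(\partial_vF_{k,v})\circ F_{k,v}^{-1}$ satisfies, at every point,
\[
|\dV^i_t-\sV^i_t|+|\nabla(\dV^i_t-\sV^i_t)|\le CL^{p+1}h^p\,n_{t_k}^{-1/2}.
\]
\end{proposition}

\begin{proof}
Write $r=r_{t_k}$ and $n=r^m$. During the step, \eqref{e:net} holds with $r$, $n$ and $CL$. For a vector field $g$, define the norm
\[
\mathcal N(g)=\sup_y\Bigl(\sqrt n\max_i\bigl(|g^i|+|\nabla g^i|\bigr)+\|\nabla g\|_{\rm op}\Bigr).
\]
Suppose that $\mathcal N(\zeta)\le C$ and $a+q\le p$. We claim that
\begin{equation}\label{e:algebra}
g(y)=(\partial_t^a\nabla^q\sV_t)(y+\zeta(y))[g_1(y),\dots,g_q(y)]
\quad\text{satisfies}\quad\mathcal N(g)\le CL\prod_{l=1}^q\mathcal N(g_l).
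\end{equation}
By homogeneity, assume that $\mathcal N(g_l)=1$ for all $l$. Then $|g_l|_{i,r}\le C$, and \eqref{e:contract} gives
\[
|g^i|\le CLn^{-1/2},\qquad
|\nabla g^i\cdot w|\le CLn^{-1/2}\Bigl(|w+(\nabla\zeta)w|_{i,r}+\sum_l|(\nabla g_l)w|_{i,r}\Bigr).
\]
Each vector on the right has Euclidean norm at most $C|w|$. The first inequality in \eqref{e:local} now bounds $|\nabla g^i|$, and the second bounds $\|\nabla g\|_{\rm op}$. This proves \eqref{e:algebra}.

Write $F_{k,v}(y)=y+v\phi_v(y)$, and regard $\bk_{s+1}=\sV_{t_k+v}\circ F_{k,v}$ as one more stage. We show by induction on $l\le s+1$ that
\begin{equation}\label{e:stages}
\mathcal N(\partial_v^a\bk_l)\le CL^{a+1},\qquad 0\le a\le p .
\end{equation}
The $l$-th stage is evaluated at $y+\zeta_l$, where $\zeta_l$ is $v$ times a combination of earlier stages. The induction hypothesis and $vL\le1$ give $\mathcal N(\partial_v^a\zeta_l)\le CL^a$. By the chain rule, $\partial_v^a\bk_l$ is a bounded linear combination of terms
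\[
(\partial_t^{a_0}\nabla^q\sV)(y+\zeta_l)[\partial_v^{a_1}\zeta_l,\dots,\partial_v^{a_q}\zeta_l],
\qquad a_0+a_1+\dots+a_q=a,\quad a_1,\dots,a_q\ge1 .
\]
So \eqref{e:algebra} gives \eqref{e:stages}. The same bound then holds for $\phi_v$. In particular $\|\nabla F_{k,v}-I\|_{\rm op}\le CLh\le1/2$, so $F_{k,v}$ is a diffeomorphism with a $2$-Lipschitz inverse.

Consider the defect
\[
G_v=\partial_vF_{k,v}-\sV_{t_k+v}\circ F_{k,v}=\phi_v+v\,\partial_v\phi_v-\bk_{s+1}.
\]
At $v=0$, expand $\phi_v$ and $\bk_{s+1}$ to degree $p-1$, and $\partial_v\phi_v$ to degree $p-2$ (the zero polynomial if $p=1$). By \eqref{e:stages}, $G_v$ is a polynomial in $v$ of degree at most $p-1$, plus a remainder of $\mathcal N$-norm at most $CL^{p+1}v^p$. For each fixed $y$, the order condition says that $F_{k,v}(y)$ and the exact solution have the same Taylor polynomial of degree $p$. Hence $G_v(y)=\cO(v^p)$, and the polynomial part vanishes. Thus $\mathcal N(G_v)\le CL^{p+1}h^p$. Finally, $\dV_t-\sV_t=G_v\circ F_{k,v}^{-1}$.
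\end{proof}

For $t=t_k+v$ with $v\in[0,h]$, put
\[
\Phi_t=F_{N-1,h}\circ\dots\circ F_{k,h}\circ F_{k,v}^{-1}.
\]
This is continuous in $t$. The map $\Phi_{t_0}$ is the sampler, and $\Phi_{t_N}$ is the identity. Within a step, $\Phi_t\circ F_{k,v}$ does not depend on $v$, so
\begin{equation}\label{e:backward}
\partial_t\Phi_t+(\nabla\Phi_t)\dV_t=0 .
\end{equation}

\begin{lemma}[Light cone]\label{l:cone}
For $t\in[t_k,t_{k+1}]$, the map $\Phi_t$ is $(\sqrt{n_{t_k}}\,e^{CLT},\,4r_{t_k})$-local.
\end{lemma}

\begin{proof}
Write $r=r_{t_k}$ and $n=r^m$. Call a positive weight $\omega$ admissible if $\omega_i/\omega_j\le e^{|i-j|/(2r)}$ for all $i,j$, and put $\|w\|_\omega=\max_j\omega_j|w_j|$. For $t'\ge t_k$ we have $r_{t'}\le r$, and hence
\[
\omega_i|w|_{i,r_{t'}}\le\|w\|_\omega\Bigl(\sum_je^{-|i-j|/r_{t'}}\Bigr)^{1/2}\le C\sqrt{n_{t'}}\,\|w\|_\omega .
\]
Suppose that $\omega$, $\omega'$ and $\omega\omega'$ are all admissible. By \eqref{e:contract} and \eqref{e:net},
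\[
\|(\nabla\sV_{t'})w\|_\omega\le CL\|w\|_\omega,\qquad
\|\nabla^2\sV_{t'}[w,w']\|_{\omega\omega'}\le CL\sqrt n\,\|w\|_\omega\|w'\|_{\omega'} ,
\]
and the first bound holds for each of the three weights. By the chain rule and induction, the stages obey the same bounds. So every Runge--Kutta map $F$ that occurs in $\Phi_t$ satisfies, in the corresponding operator norms,
\[
\|\nabla F-I\|\le CLh\le\tfrac12,\qquad\|\nabla^2F\|\le CLh\sqrt n .
\]
The Neumann series and the formula
$\nabla^2(F^{-1})=-(\nabla F)^{-1}\nabla^2F[(\nabla F)^{-1}\cdot,(\nabla F)^{-1}\cdot]$
give the bounds $CLh$ and $CLh\sqrt n$ for $F^{-1}$ as well. The map $\Phi_t$ is a composition of at most $N+1$ such maps, and $Nh=T$. The chain rule gives
\[
\|\nabla\Phi_t\|,\ \|(\nabla\Phi_t)^{-1}\|\le e^{CLT},\qquad\|\nabla^2\Phi_t\|\le\sqrt n\,e^{CLT}.
\]
Now take $w=\mathbf e_i$, $w'=\mathbf e_{i'}$, $\omega_j=e^{|i-j|/(4r)}$ and $\omega'_j=e^{|i'-j|/(4r)}$.
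\end{proof}

\begin{proof}[Proof of Theorems \ref{t:cont} and \ref{t:disc}]
Let $f$ be a test function. By \eqref{e:continuity} and \eqref{e:backward}, the time derivative of $\E_{\varrho_t}[f\circ\Phi_t]$ is $\E_{\varrho_t}[(V_t-\dV_t)\cdot\nabla(f\circ\Phi_t)]$. Interpolating also between $W$ and $e^{t_0}X+W$, we obtain
\begin{equation}\label{e:duhamel}
\begin{split}
\E_{\varrho_{t_N}}f-\E_{\widetilde\varrho_{t_N}}f
={}&\int_0^{e^{t_0}}\E\bigl[X\cdot\nabla(f\circ\Phi_{t_0})(uX+W)\bigr]\de u\\
&+\int_{t_0}^{t_N}\E_{\varrho_t}\bigl[(V_t-\dV_t)\cdot\nabla(f\circ\Phi_t)\bigr]\de t .
\end{split}
\end{equation}
If $t\in[\theta,\theta+1]\cap[t_k,t_{k+1}]$, then $r_\theta/10\le r_{t_k}\le10r_\theta$. By Lemma \ref{l:cone}, Theorem \ref{t:transport} applies to $\Phi_t$ with an integer $R_\theta\le Cr_\theta\cR$ that depends only on the interval $[\theta,\theta+1]$.

In the first integral of \eqref{e:duhamel}, condition on $X$ and use the constant field $\xi=X$, for which $\epsilon_i\le D$. In the second, use $\xi=V_t-\dV_t$. By Proposition \ref{p:trunc},
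\[
\|\xi^i\|_{H^1(\varrho_t)}\le\|\delta^i_t\|_{H^1(\varrho_t)}+CL^{p+1}h^pn_\theta^{-1/2}.
\]
The Cauchy--Schwarz inequality in $t$ and \eqref{e:local} then bound the absolute value of \eqref{e:duhamel} by $\sum_j\eta_j\osc_jf$, where
\[
\eta_j=C\cR^{m/2}\bigl(De^{t_0}\sqrt{n_{t_0}}+TL^{p+1}h^p\bigr)+C\sum_\theta|\epsilon^\theta|_{j,R_\theta}.
\]
By \eqref{e:local} and Proposition \ref{p:score},
\[
\sum_\theta\av{|\epsilon^\theta|_{j,R_\theta}}\le C\cR^{m/2}\sum_\theta\sqrt{n_\theta}\av{\epsilon^\theta}\le C\cR^{m/2}\cE .
\]
Lemma \ref{l:dual} gives Theorem \ref{t:disc}. For Theorem \ref{t:cont}, use Euler's method and let $h\to0$ before applying Lemma \ref{l:dual}. The Euler iterates converge for every initial point, so $\E_{\widetilde\varrho_{t_N}}f\to\E_{\widehat\varrho_{t_N}}f$.
\end{proof}

\section{Construction and Training of Local Scores}\label{s:approx}

\begin{proof}[Proof of Proposition \ref{p:exist}]
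Fix $i$ and $\theta\in\{t_0,t_0+1,\dots,t_N+1\}$, and consider $t\in[t_0,t_N+1]$ with $|t-\theta|\le1$. Let $B$ be the set of pixels within distance $r_{\max\{\theta-1,t_0\}}$ of $i$. This radius lies between $r_t$ and $100r_t$. The vector $\zeta=e^\theta X_B$ satisfies $|\zeta|^2\le C\Gamma$. The local Bayes field is
\[
g_t(y)=e^t\E[X_i\mid(Y_t)_B=y_B]=e^t\,\frac{\E[X_ie^{\Xi}]}{\E[e^{\Xi}]},
\qquad\Xi=e^{t-\theta}\zeta\cdot y_B-\tfrac12e^{2(t-\theta)}|\zeta|^2 .
\]
It is the conditional expectation of $V^i_t(Y_t)$ given $(Y_t)_B$. So its error is no larger than that for the smaller window of radius $r_t$.

Its time derivatives may be unbounded, so we truncate. Put $\Theta(y)=\log\E\cosh(4\zeta\cdot y_B)$. Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $K\ge\Gamma$, set $g^\theta_t=\psi(\Theta/K)g_t$.

Where $\Theta\le2K$, we have $\E e^{4|\zeta\cdot y_B|}\le2e^{2K}$. Jensen's inequality gives $\E|\zeta\cdot y_B|\le K$ and then $\E e^\Xi\ge e^{-CK}$. Since $1+e\le4$, the expectation of $e^{|\zeta\cdot y_B|}$ under the law tilted by $e^\Xi$ is at most $e^{CK}$. The tilted moment of $|\zeta\cdot y_B|$ of each order $b\le p+1$ is therefore at most $CK^b$.

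Every derivative of $\Xi$ in $(t,y)$ of order at most $p+1$ has Euclidean norm at most $C(|\zeta\cdot y_B|+\Gamma)$. By the quotient rule, $\nabla^q\partial_t^ag_t$ is a finite sum of tensor products of tilted expectations. Each product contains one factor $e^tX_i$ and at most $a+q$ derivatives of $\Xi$. Hence, where $\Theta\le2K$,
\[
|\nabla^q\partial_t^ag_t|\le CK^{a+q}De^t\le CK^{a+q}\sqrt{\Gamma/n_t}.
\]
For $q\ge1$, $\nabla^q\Theta$ is a cumulant tensor of a random vector of norm at most $C\sqrt\Gamma$, so $|\nabla^q\Theta|\le C\Gamma^{q/2}$. The weights in $[\,\cdot\,]_{i,r_t}$ are bounded on $B$. Thus $g^\theta$ satisfies \eqref{e:net} with $L=CK^{p+2}$.

Integrating over $W$ gives $\E e^{\Theta(Y_t)}\le e^{C\Gamma}$. By Markov's inequality,
\[
n_t\|g^\theta_t-g_t\|_{L^2(\varrho_t)}^2\le\Gamma\,\Prob(\Theta(Y_t)>K)\le\Gamma e^{C\Gamma-K}.
\]
This is at most $\eta^2/(T+1)$ for $K=C(\Gamma+\log(T/\eta))$. Finally, put $\sV^i_t=\sum_\theta\chi(t-\theta)g_t^\theta$, where $\chi\ge0$ is smooth, is supported in $(-1,1)$, and its integer translates sum to one. The bound \eqref{e:net} is preserved up to a constant, and the triangle inequality gives $\delta\le\delta_{\rm loc}+\eta$.
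\end{proof}

\begin{proof}[Proof of Proposition \ref{p:train}]
This is the standard least squares argument. Fix $i$, and put $\Delta_g=\ell_g-\ell_{V^i}$. Both losses lie in $[0,B]$, where $B=4(T+1)(L^2+\Gamma)$. Orthogonality of the conditional expectation and the Cauchy--Schwarz inequality give
\[
\E\Delta_g=\int_{t_0}^{t_N+1} n_t\|g_t-V^i_t\|^2_{L^2(\varrho_t)}\de t,\qquad\E\Delta_g^2\le4B\,\E\Delta_g .
\]
By Bernstein's inequality and a union bound, with probability at least $1-2e^{-z}$, every empirical mean of $\Delta_g$, $g\in\mathcal F_i$, is within $\frac12\E\Delta_g+CB(P+z)/J$ of $\E\Delta_g$. On this event the minimizer has excess risk at most $3\min_g\E\Delta_g+CB(P+z)/J$. Integrate this tail bound and average over $i$.
\end{proof}

\section{Proofs for the Examples}\label{s:examples}

\subsection{Proof of Theorem \ref{t:ising}}
Constants may now depend on $\beta$. Let $\mu_A^+$ be the Ising measure on a finite set $A$ with plus boundary condition, and let $\mathsf m=\mu^+[X_0]$. Besides the Markov property and FKG monotonicity, we use that for $\beta\ne\beta_c$,
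\begin{equation}\label{e:wsm}
\Psi(r):=\mu^+_{B_r(0)}[X_0]-\mathsf m\le Ce^{-cr}.
\end{equation}
For $\beta<\beta_c$ this is sharpness of the phase transition \cite{ABF,DRT}. For $\beta>\beta_c$, \cite[Theorem 1.4]{GS}, which builds on \cite{DGR}, gives the following. The law of $X_0$ under $\mu^+_{B_r(0)}$ is within $Ce^{-cr}$ of its law on any torus of side greater than $2r$, conditioned on nonnegative magnetization. Apply this to radii $r<r'$ on one large torus, and let $r'\to\infty$, to get \eqref{e:wsm}.

The next lemma transfers \eqref{e:wsm} to the posterior. Monotonicity is used in a similar way in \cite{EEGP} to propagate spatial mixing along stochastic localization.

\begin{lemma}\label{l:ising}
Let $Y=uX+W$ with $u>0$, let $r\ge1$, and put $B=B_r(i)\cap\Lambda$. Then
\[
\E\bigl|\E[X_i\mid Y]-\E[X_i\mid Y_B]\bigr|^2\le Ce^{-c\sqrt r}+Ce^{-cu^2r^m}.
\]
The second term can be omitted if $\beta<\beta_c$ or $w\in\{0,1\}$.
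\end{lemma}

\begin{proof}
We may assume that $r$ is less than the side of $\Lambda$, since otherwise $B=\Lambda$. Draw the phase $\varsigma\in\{+,-\}$, and then $X\sim\mu^\varsigma$ on all of $\Z^m$. Put $A=B_r(i)$. Let $M^\xi(y)$ be the mean of the spin at $i$ in the Ising model on $A$ with boundary condition $\xi$ and external field $uy_j$ at each $j\in B$. By the Markov property and Bayes' rule,
\[
\E[X_i\mid Y,X_{A^c},\varsigma]=M^X(Y_B).
\]
By the FKG inequality, $M^\xi(y)$ is increasing in $\xi$ and in $y$. Therefore
\[
\E\bigl[\,|M^+(Y_B)-M^X(Y_B)|\bigm|\varsigma=+\bigr]
=\E[M^+(Y_B)\mid\varsigma=+]-\mathsf m\le\mu_A^+[X_i]-\mathsf m=\Psi(r).
\]
For the inequality, we replaced the law $\mu^+$ of $X_A$ by the stochastically larger law $\mu_A^+$, under which $M^+(Y_B)$ is exactly the posterior mean of $X_i$. The minus phase is symmetric.

Let $\hat\varsigma$ be any estimate of $\varsigma$ based on $Y_B$. Among functions of $Y_B$, the closest to $\E[X_i\mid Y]$ in $L^2$ is $\E[X_i\mid Y_B]$. By Jensen's inequality, the quantity in the lemma is thus at most
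\[
\E|M^X(Y_B)-M^{\hat\varsigma}(Y_B)|^2\le2\Psi(r)+4\,\Prob(\hat\varsigma\ne\varsigma).
\]
If $\beta<\beta_c$ or $w\in\{0,1\}$, we can take $\varsigma=\hat\varsigma$ to be constant, and we are done.

Otherwise $\mathsf m>0$, and we take $\hat\varsigma$ to be the sign of $\sum_{j\in B}Y_j$. All sides of the box $B$ have at least $r$ points. A Gaussian tail bound gives
\[
\Prob(\hat\varsigma\ne\varsigma)\le e^{-\mathsf m^2u^2r^m/8}+\mu^+\Bigl(\sum_{j\in B}X_j\le\mathsf m|B|/2\Bigr).
\]
To bound the last term, we may assume that $r$ is large. Put $\ell=\lceil\sqrt r\rceil$, and split $B$ into residue classes $J$ modulo $2\ell+2$. Each class has at least $cr^{m/2}$ points, and its cubes $B_\ell(j)$, $j\in J$, are pairwise non-adjacent. Fixing all spins outside these cubes to be plus gives a measure that dominates $\mu^+$. Under it, the spins in $J$ are independent with mean $\mathsf m+\Psi(\ell)$. In a monotone coupling, the two configurations differ on $J$ with probability at most $|J|\Psi(\ell)$. Hoeffding's inequality then gives
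\[
\mu^+\Bigl(\sum_{j\in J}X_j\le\mathsf m|J|/2\Bigr)\le|J|\Psi(\ell)+e^{-\mathsf m^2|J|/8}.
\]
A union bound over the classes and \eqref{e:wsm} give $Ce^{-c\sqrt r}$.
\end{proof}

We now choose the parameters. Here $D=1$. For a large constant $A_0$, put
\[
e^{t_N}=2\sqrt K,\qquad T=\lceil t_N+3K\rceil,\qquad
r_t=\min\bigl\{d^{1/m},\ A_0K^2(1+e^{-2t/m})\bigr\}.
\]
For the last sentence of the theorem, use $r_t=A_0K^2$ instead. These radii are as in Assumption \ref{a:net}. For large $K$ we have $T\le CK$ and $e^{t_0}\sqrt{n_{t_0}}\le e^{-2K}$, and \eqref{e:snr} holds with $\Gamma=CK^{2m+1}$.

If $r_t=d^{1/m}$, every window is all of $\Lambda$. Otherwise the bound of Lemma \ref{l:ising} with $u=e^t$ is at most $e^{-10K}$, provided that $A_0$ is large. So $\delta_{\rm loc}^2\le(T+1)\Gamma e^{-10K}$. Proposition \ref{p:exist} with $\eta=e^{-4K}$ gives a field with $L\le K^{C_1}$ and $\delta\le e^{-3K}\le\varepsilon^2e^{-K}$. This proves (1), for any fixed $C_2$ and large $K$.

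For any field as in (2), Theorem \ref{t:disc} gives
\[
\Orn(\varrho_{t_N},\widetilde\varrho_{t_N})\le K^{C}\bigl(e^{-2K}+\delta^{1/2}+N^{-p}\bigr),
\]
with $C$ independent of $C_2$. This is at most $\varepsilon/2$ if $C_2$, and then $C_0$, are large. Taking signs creates no new disagreements. Finally, the sign of $(Y_{t_N})_i$ differs from $X_i$ with probability at most $e^{-2K}\le\varepsilon/2$. Gluing the two couplings proves (2).\qed

\subsection{Proof of Theorem \ref{t:lower}}
We measure time from $t_0$, and write $W_1$ for a scalar standard Gaussian.

(1) Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $b=\sqrt{2(m+2)\log L}$ and $\ell=\lfloor L/(2b+1)\rfloor$, so that $\Prob(W_1>b)\le L^{-m-2}$. Define $a\in(0,b)$ by $\Prob(W_1>a+1)=\ell^{-m}$. Let $\Lambda$ be any cube tiled by cubes of side $\ell$, and set
\[
\sV^i(y)=(b+1)\chi(y_i-a)+L\sum_{j\in\Lambda:\,|j-i|=1}\chi(y_j-b).
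\]
This satisfies \eqref{e:net} with $r_t=1$ and constant $CL$. The Gaussian hazard rate at $x\ge0$ is at most $x+1$, so $\Prob(W_1>a)\le e^{b+2}\ell^{-m}$. Hence
\[
\delta_1^2\le Cb^2\,\Prob(W_1>a)+CL^2\,\Prob(W_1>b)\le L^{-m+o(1)}.
\]

All coordinates are non-decreasing along the flow. Fix a tile. With probability at least $1-e^{-1}-L^{-2}\ge0.6$, one of its pixels starts above $a+1$ and all of them start above $-b$. That pixel exceeds $b+1$ by time $1$. Once a pixel has reached $b+1$, its neighbors in the tile rise at speed at least $L$, and reach $b+1$ within time $(2b+1)/L$. So the whole tile has reached $b+1$ by time $2$. Under the target law, a given pixel is this large with probability at most $L^{-m-2}$. In any coupling, each pixel therefore disagrees with probability at least $1/2$.

(2) Write $\bar y=d^{-1}\sum_jy_j$. Under the standard Gaussian, $\E\bar y^2=1/d$, and $|\nabla\sV^i|\le L/\sqrt d$. Thus $\|\delta^i_t\|_{H^1}\le e^{-L/2}+L\sqrt{2/d}$, which is at most $2e^{-L/2}$ for large $d$.

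All pixels have the same velocity, and $\bar y$ solves $z'=e^{-L/2}+L\tanh z$. Since $\tanh z\ge3z/4$ on $[0,1]$, the solution with $z(0)=0$ satisfies
\[
z(t)\ge\frac{4e^{-L/2}}{3L}\bigl(e^{3Lt/4}-1\bigr)
\]
until it reaches $1$. For large $L$ it reaches $1$ before time $1$, and then $z(2)\ge3L/4$. As $d\to\infty$, the initial value of $\bar y$ tends to $0$ in probability. By continuity in the initial value, with probability tending to one every pixel is shifted by at least $L/2$. For large $L$ and $d$, the event $\{y_i>L/4\}$ then has probability at least $0.9$ under the generated law and at most $0.1$ under the target.\qed

\end{document}
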